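# SELF-STOPPING AND A CUBE-ROOT THRESHOLD IN SEQUENTIAL VARIABLE SELECTION FOR GAUSSIAN CENTROID CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## Summary

A wrapper method adds variables one at a time, choosing each to minimize the leave-one-out error rate, until that rate no longer falls. We study it for the centroid-based classifier, with two training samples of size $n/2$ whose $p\ge n^2$ components are independent and normal with unit variance, at least half being noise. If all components are noise and $(\log p)^3=o(n)$, the search stops with an estimated error whose distance from $\frac12$ has exact order $(n^{-1}\log p)^{1/2}$, although some subsets have estimated error zero. If the distance between the means is bounded, the estimated error is consistent throughout the search in each of two cases. In the first, $\log p=o(n)$ and every step must correct a large constant multiple of $\log p$ observations. In the second, $\log p=n^{o(1)}$, at most $n^{2/3}$ components are informative, and ties are broken by mean score. This protection has a price. Suppose that many effects have sizes spread over $[0,\mu]$, where $\mu$ lies between suitable multiples of $(n^{-1}\log p)^{1/2}$ and $n^{-1/3}$. Then, however numerous they are, the final classifier improves on guessing by an amount of exact order $n\mu^3/\log p$.

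*Key words:* centroid-based classifier; cross-validation; cube-root asymptotics; overfitting; selection bias; sequential variable selection; wrapper methods.

## 1. Introduction

Wrapper methods (Kohavi & John 1997) select variables by the estimated error of the classifier that will use them. Hall & Miller (2010) proposed a sequential version for very high-dimensional data, based on the leave-one-out misclassification rate. They argued that it guards against overfitting, the estimated error levelling off near the true error. They also found that it chooses few variables, and in one simulation with many influential components it fell behind its competitors as the model grew. Their theorems concern a fixed sample size and a fixed number of diverging effects, and explain neither phenomenon.

There are good reasons to doubt the claim about overfitting. Cross-validation that has guided selection can be badly biased (Ambroise & McLachlan 2002; Schulerud & Albregtsen 2004; Somol & Grim 2026). Hall, Jin & Miller (2014) report an example in which classifier-based selection drives the apparent error to zero while the test error stays high. The standard uniform bound on the bias after $t$ steps has order $(t\,n^{-1}\log p)^{1/2}$, and the stopping rule appears to allow of order $n$ steps. That bound therefore does not exclude an apparently perfect fit to pure noise.

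In this paper we show that the sequential search obstructs itself, and that this has both a benefit and a cost. We treat the centroid-based classifier, equal sample sizes, and $p\ge n^2$ independent normal components with unit variance, at least half of which are noise.

The benefit is that bias does not accumulate with the number of noise variables selected. For pure noise and $(\log p)^3=o(n)$, the entire search overfits by only a constant multiple of what its first step does. For any bounded signal, provided that a small stopping tolerance is used, the uniform bound holds with $t$ replaced by one plus the number of informative variables selected. For sparse signals and $\log p=n^{o(1)}$ the tolerance can be removed, at the cost of logarithmic factors.

The cost is that, when effect sizes are spread out, the method needs effects of size about $n^{-1/3}$. Ranking the components needs only about $n^{-1/2}$. For approximately $r$-sparse signals, and with a small tolerance, the exponent of $r$ in the required sample size is $3/2$ instead of $1$.

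The closest earlier theory concerns other procedures. Ng (1998) analysed wrappers under the idealization that the best subset is found exactly. Chen & Lee (2018) and Abramovich & Grinshtein (2019) studied penalized searches over all subsets. Fan & Fan (2008) and Donoho & Jin (2009) treated ranking and thresholding. In adaptive data analysis, bias is controlled by withholding or perturbing error estimates (Blum & Hardt 2015; Bassily *et al.* 2016), or by assuming that the analyst's dynamics are contractive (Zrnic & Hardt 2019). Here the estimates are exact, and the control comes from greed itself. The exponent $1/3$ reflects a balance between quadratic drift and square-root noise that is familiar from Kim & Pollard (1990). Their results concern global optimizers in fixed dimension, whereas ours concern where a search halts.

## 2. Model and methodology

### 2.1. Model

Let $\Pi_0$ and $\Pi_1$ be the $p$-variate distributions $\mathrm N(\nu+\theta,I)$ and $\mathrm N(\nu-\theta,I)$, with equal prior probabilities. We observe independent training samples of size $m=n/2$ from each. The Bayes error is $\Phi(-\|\theta\|)$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density. We assume throughout that

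$$n\to\infty,\qquad p\ge n^2,\qquad \log p=o(n),\qquad \#\{k:\theta_k=0\}\ge p/2, \tag{1}$$

and we put $L=\log p$ and $\epsilon=(L/n)^{1/2}$.

### 2.2. Estimator of error rate

Given a set $S$ of components, the centroid-based classifier assigns a new vector to the population whose sample mean is nearer in those components. Write the sample means as $\nu+d+w$ and $\nu+d-w$, so that $w_k\sim \mathrm N(\theta_k,1/n)$ and $d_k\sim \mathrm N(0,1/n)$. Let $e_{ik}$ be the deviation of observation $i$ from its own sample mean in component $k$, with the sign reversed for $\Pi_1$. Then $w$, $d$ and the $p$ *columns* $(e_{1k},\ldots,e_{nk})$ are independent.

Omitting an observation multiplies its distance from its own centroid by $m/(m-1)$. Hence the leave-one-out rule classifies observation $i$ correctly when its *margin*

$$M_i(S)=\sum_{k\in S}\xi_{ik},\qquad \xi_{ik}=w_k^2+w_ke_{ik}-\kappa e_{ik}^2,\qquad \kappa=\frac{2m-1}{4(m-1)^2}, \tag{2}$$

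is positive. For large $n$ we have $1/n\le\kappa\le2/n$. The estimator $\widehat{\rm err}(S)$ is the proportion of margins that are not positive. We write ${\rm err}(S)$ for the true error rate, conditional on the training data.

### 2.3. Algorithm

Given $S_t=\{k_1,\ldots,k_t\}$, with $S_0$ empty, choose $k_{t+1}\notin S_t$ to minimize $\widehat{\rm err}(S_t\cup\{k\})$. Ties are broken by maximizing a statistic computed from the components in $S_t\cup\{k\}$, and then by index. Hall & Miller (2010) use the mean margin or a median version of it. Write $\widehat{\rm err}_t$ and ${\rm err}_t$ for the two error rates at $S_t$. Given a tolerance $\lambda\ge0$, the algorithm stops at

$$\hat t=\min\{t\ge1:\ \widehat{\rm err}_t-\widehat{\rm err}_{t+1}\le\lambda\}. \tag{3}$$

Those authors suggest both $\lambda=0$, which they use in their numerical work, and $\lambda>0$.

## 3. Theoretical properties

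Below, $c$, $C$ and $\Gamma$ are positive constants that depend at most on the fixed numbers $B$ and $\beta$ introduced in this section. Every conclusion holds with probability converging to 1. Proofs are given in the Appendix.

### 3.1. Case where $\Pi_0$ and $\Pi_1$ are identical

Here every classifier has true error $\frac12$, so any apparent gain is overfitting.

**Theorem 1.** *Assume (1), and that $\theta=0$, $\lambda=0$ and $(\log p)^3=o(n)$. Then $\hat t\le C\log p$ and*

$$c\,\epsilon\le\tfrac12-\widehat{\rm err}_{\hat t}\le C\epsilon .$$

*On the other hand, some set $S$ of $100n$ components has $\widehat{\rm err}(S)=0$.*

Thus the leave-one-out criterion does not by itself provide protection. The sequential form of the search is essential.

### 3.2. Case where the distance between $\Pi_0$ and $\Pi_1$ is bounded

Let $r_t$ be the number of $k\in S_t$ for which $\theta_k\ne0$.

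**Theorem 2.** *Assume (1) and that $\|\theta\|\le B$.*

*(i) If $\lambda\ge\Gamma\epsilon^2$ then, for all $t\le\hat t$,*

$$-C(\epsilon^{1/4}+L^{-1})\le{\rm err}_t-\widehat{\rm err}_t\le C\min\{(r_t+1)^{1/2}\epsilon,\ \epsilon^{1/4}\}. \tag{4}$$

*(ii) Suppose instead that $\lambda=0$, that ties are broken by mean margin, that $\log p=n^{o(1)}$, and that $\theta$ has at most $n^{2/3}$ nonzero components. Then the upper bound in (4) holds with $C$ replaced by $L^C$, and $\max_{t\le\hat t}|{\rm err}_t-\widehat{\rm err}_t|=o(1)$.*

*(iii) In case (i) with $\lambda=o(\epsilon^{4/3})$, and in case (ii), every component with $|\theta_k|\ge C\epsilon^{2/3}$ is selected. If the sum of squares of the remaining $\theta_k$ converges to zero, then ${\rm err}_{\hat t}=\Phi(-\|\theta\|)+o(1)$.*

The tolerance $\Gamma\epsilon^2$ asks that each step correct, on balance, more than $\Gamma\log p$ of the $n$ observations. Part (i) needs no sparsity beyond (1).

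### 3.3. Case where $\Pi_0$ and $\Pi_1$ differ slightly in many components

The threshold $\epsilon^{2/3}=(n^{-1}\log p)^{1/3}$ in Theorem 2 is much larger than the level $\epsilon$ at which individual effects become visible. We now show that the loss is real. Suppose that $\max_k|\theta_k|\le\mu$, where $\mu\ge\epsilon$, and put $\delta=\mu^3/\epsilon^2=n\mu^3/\log p$. For the sharp result we ask that effect sizes be spread out, in the sense that, for some fixed $\beta\in(0,\frac14]$,

$$\#\{k:\ \big||\theta_k|-b\big|\le n^{-1/2}\}\ge p^\beta\delta^2/b^2\quad\text{for each power of two } b\in[\epsilon/4,\mu]. \tag{5}$$

When $\delta\le1$, this holds if at least $p^\beta n^{7/6}$ effects are equally spaced over $[0,\mu]$. No bound on $\|\theta\|$ is imposed.

**Theorem 3.** *Assume (1), that $\max_k|\theta_k|\le\mu$ and that $\mu\ge\epsilon$. Put $\omega=1$ if $\lambda\ge\Gamma\epsilon^2$, and $\omega=1/\log p$ otherwise.*

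*(i) If $\mu^4/\epsilon^3\le c\,\omega$, then ${\rm err}_{\hat t}\ge\frac12-C\mu^4/\epsilon^3$.*

*(ii) If (5) holds, $\lambda=o(\epsilon^{4/3})$, $\mu\ge C\epsilon$ and $\delta\le c\,\omega$, then*

$$c\,\frac{n\mu^3}{\log p}\le\frac12-{\rm err}_{\hat t}\le C\,\frac{n\mu^3}{\log p}.$$

For $\lambda=0$, the range in part (ii) is $C\epsilon\le\mu\le cn^{-1/3}$. In the equally spaced example, the centroid-based classifier that uses all components with $|w_k|>5\epsilon$ has error converging to zero throughout this range. The error of the wrapper converges to $\frac12$.

Call a sequence of vectors $\theta$ *approximately $r$-sparse* if it satisfies (1), $\|\theta\|\to1$, and the sum of squares of all but $r$ of its components converges to zero.

**Corollary.** *Let $p=n^2$, $\lambda=\epsilon^2\log n$ and $r=\lfloor n^\alpha\rfloor$. If $0<\alpha<\frac23$, then ${\rm err}_{\hat t}$ converges in probability to the Bayes error for every approximately $r$-sparse sequence. If $\frac23<\alpha<1$, there is such a sequence for which it converges to $\frac12$. Selecting the components with $|w_k|>5\epsilon$ attains the Bayes error in both cases.*

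### 3.4. Interpretation and limitations

Informally, the mechanism is as follows. A variable with estimated effect $s$ moves each margin by about $s$, and so erases the fine structure that earlier steps created near the decision boundary. Afterwards, the best of the many variables with somewhat smaller effects gains of order $\epsilon(s/\|w_S\|)^{1/2}$ by chance alone. A greedy step must gain at least that much.

Thus $t$ steps of size $\mu$ would have to gain of order $\epsilon t^{3/4}$, whereas no set of $t$ such variables gains more than order $\mu t^{1/2}$. After about $(\mu/\epsilon)^4$ of them the search is drawn to ever smaller variables, and it halts.

Our results use independence, normality and equal sample sizes. We do not claim that $\epsilon^{1/4}$ in (4) is sharp. For exactly $n^\alpha$ equal effects with $\|\theta\|=1$, we obtain success when $\alpha<\frac23$ and failure when $\frac34<\alpha<1$, and the intermediate range is left open. Finally, $\epsilon\approx0.35$ for the leukemia data analysed by Hall & Miller (2010), so an outer layer of cross-validation remains necessary at such sample sizes.

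## Appendix. Proofs

### A.1. Preliminaries

Fix $\beta\in(0,\frac14]$ and $B_0\ge2$ with $\max_k|\theta_k|\le B_0-1$. Constants depend only on $\beta$ and $B_0$. Until Section A.6 they do not depend on the parameter $K$ introduced below. We write $g$ for a standard normal variable, and "whp" for "with probability converging to 1". Once an event has been shown to hold whp, we work on it.

We condition on $w$, put $s(k)=|w_k|$ and $\sigma(k)=\max\{s(k),\kappa\}$, and absorb the sign of $w_k$ into column $k$. Each column has the form $e_i=g_i-\bar g$, where the $g_i$ are independent standard normal variables and $\bar g$ is their mean in the class of $i$. Whp,

$$\max_k|w_k-\theta_k|\le2\epsilon,\qquad \max_k|d_k|\le2\epsilon,\qquad \max_{i,k}|e_{ik}|\le3L^{1/2}. \tag{6}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, whp the empirical distribution function of every column, in each class, is uniformly within $C\epsilon$ of $\Phi$. Define

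$$s_j=s(k_j),\quad \sigma_j=\sigma(k_j),\quad \Delta_t^2=\sum_{j\le t}\sigma_j^2,\quad M_i^t=M_i(S_t),\quad a_t=1-\widehat{\rm err}_t .$$

We call $a_t$ the accuracy.

**Lemma 1.** *Whp, $a_1\ge\frac12+0.55\epsilon$, $\sigma_1\ge\epsilon/4$ and $\sigma_1\ge c\max_k\sigma(k)$. In particular, $\hat t\le n/2+1$.*

*Proof.* The function $s^2+se-\kappa e^2$ is positive between its roots. One root is $-s\{1-O(\kappa)\}\ge-s$, and the other exceeds $s/\kappa$. Each $s(k)$ is stochastically at least $n^{-1/2}|g|$, so the largest, $s^*$, exceeds $1.4\epsilon$ whp. Its column is independent of $w$, so that variable alone has accuracy $\Phi(s^*)+O_p(n^{-1/2})$. The first claim follows because $1.4\phi(0)>0.55$.

By Bernstein's inequality, uniformly over columns and classes, the empirical distribution function of the $g_i$ changes by $\phi(0)x+o(\epsilon)$ between $0$ and any $x=O(\epsilon)$. Hence a variable with $s(k)\le\epsilon/4$ has accuracy at most

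$$n^{-1}\sum_i\{I(g_i>0)-\phi(0)g_i\}+\phi(0)\epsilon/4+o(\epsilon).$$

The summands have mean $\frac12$ and variance $\frac14-\frac1{2\pi}<\frac12(0.43)^2$. Bernstein's inequality and a union bound over $p$ columns show that the display is below $\frac12+0.54\epsilon$ whp. Thus $\sigma_1\ge\epsilon/4$. Finally $a_1\le\Phi(s_1)+C\epsilon$, so $s_1\ge s^*-C\epsilon$, which gives the third claim. ∎

We repeatedly use a *deletion principle*: if a set of variables is disjoint from $S_t$, then deleting it from the data leaves the first $t$ steps unchanged. The path computed after deletion is independent of the deleted columns.

**Lemma 2.** *To each ordered list $S$ and each $k\notin S$ attach at most $n^C$ vectors of functions $(f_1,\ldots,f_n)$, determined by $w$ and the columns in $S$. Suppose that each vector satisfies $\sum_iE|f_i(g)|^q\le q!\,Vb^{q-2}$ for all integers $q\ge2$, with its own $V$ and $b$. Then whp, for all $t\le n$, $k\notin S_t$ and vectors attached to $(S_t,k)$,*

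$$\Big|\sum_i\{f_i(e_{ik})-Ef_i(g)\}\Big|\le C\{(VL)^{1/2}+bL\}.$$

*Proof.* Split the observations into two sets, each containing at most $\lceil m/2\rceil$ from either class. On each set, the joint density of the $e_{ik}$ is at most three times the standard normal density. For the path with $k$ deleted, Bernstein's inequality therefore bounds each failure probability by any prescribed power of $1/p$. Now use a union bound and the deletion principle. ∎

Suppose that $s\ge\kappa$, and that $Y$ is independent of $g$ and gives probability at most $\rho s$ to every interval of length $s$. Then $Y+sg$ has density at most $C\rho$, and

$$\sup_xP(x<Y+sg\le x+2\kappa g^2)\le C\rho\kappa. \tag{7}$$

Indeed, when $l-1\le|g|<l$ the event requires $|Y-x|\le3sl^2$. Given $Y$, it then has probability at most $2\phi(l-1)\kappa l^2/s$. Summing over $l\ge1$ gives (7).

### A.2. The effect of one step

Let $Q_t$ be the empirical distribution of the margins $M_i^t$, and put

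$$U_t(x,h)=\int\Phi\Big(\frac{y-x}h\Big)Q_t(dy),\qquad \rho_t(h)=\sup_x\frac{Q_t[x,x+h]}h,\qquad \mathcal E_D(h)=\epsilon\Big(\frac hD\Big)^{1/2}+\frac\kappa D .$$

Primes denote derivatives in $x$, and norms of functions are supremum norms in $x$. Directly from the definitions,

$$\tfrac13\rho_t(h)\le\|U_t'(\cdot,h)\|\le C\rho_t(h),\qquad |U_t(0,h)-a_t|\le Ch\rho_t(h),\qquad \partial_hU_t=hU_t''. \tag{8}$$

**Lemma 3.** *Whp the following holds for all $t\le n$ and $k\notin S_t$. Let $U^+$ be the version of $U_t$ for $S_t\cup\{k\}$. Put $\sigma=\sigma(k)$, $H=(h^2+\sigma^2)^{1/2}$ and*

$$Z(x)=U^+(x,h)-U_t(x-\sigma^2+\kappa,H).$$

*If $h,D\le2B_0$, $h\ge\max(\kappa,\epsilon^2D)$ and $\rho_t(H)\le3/D$, then*

$$\|Z\|\le C\frac\sigma H\,\mathcal E_D(H),\qquad \|Z^{(l)}\|\le C\frac\sigma H\,h^{-l}\mathcal E_D(h)\quad(l=1,2).$$

*Proof.* The margins and all relevant Lipschitz constants are polynomially bounded in $n$, so it suffices to treat a grid of $(x,h)$ of polynomial size. Put $s=s(k)$, $\rho=\rho_t(H)$ and $f(y)=\Phi^{(l)}\{(y-x)/h\}$, where $l=0,1,2$. We first use Lemma 2 to replace $\xi_{ik}$ by $s^2+sg-\kappa g^2$ and average over $g$. We then replace that increment by $\sigma^2-\kappa+\sigma g$.

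Suppose that $\sigma\le h$. A shift by $z$ changes $f$ by at most $C|z|/h$ pointwise, and by at most $C\rho|z|$ in $L^1(Q_t)$. Lemma 2 therefore applies to the increments of $f$, with $V=Cn\rho\sigma^2/h$ and $b=C\sigma/h$. The two random increments differ by at most $C\kappa(1+g^2)$, and their means differ by at most $\kappa^2$. The function $z\mapsto\int f(y+z)Q_t(dy)$ has first two derivatives bounded by $C\rho$ and $C\rho/h$. By Taylor expansion, the second replacement costs at most $C\rho\kappa\sigma/h$.

Suppose that $\sigma>h$, so that $\sigma=s$. Since $f$ has total variation at most $C$, (7) shows that the second replacement costs at most $C\rho\kappa$. For $l=0$, apply Lemma 2 to the increments of $f$, with $V=Cn\rho s$ and $b=1$. For $l=1,2$, apply it to $f$ itself with $b=1$. Here (7), applied to $f^2$, allows $V=Cn\rho h$.

In each case the term $bL/n$ is absorbed, because $\epsilon^2\le\mathcal E_D(h)$. ∎

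### A.3. Regularity of the margins

A *window* is a set $I=(u,v]$ of consecutive steps. Put $W(I)=\sum_{j\in I}\sigma_j$, and define its *spread* by $h(I)=(\sum_{j\in I}\sigma_j^2)^{1/2}$. Let $\Psi_t$ be the maximum of $W(I)/h(I)$ over $I\subseteq(0,t]$.

Fix $\tau\ge\epsilon/4$. For $D\ge\epsilon/4$ define

$$\tau_0(D)=\min\{\tau,(\epsilon^2D)^{1/3}\},\qquad \tau_1(D)=\{\epsilon^2D\tau_0(D)\}^{1/4},\qquad \psi_D(h)=1+\Big\{\frac h{\tau_0(D)}\Big\}^{1/2}+\frac h{\tau_1(D)} .$$

Then $\epsilon/4\le\tau_0\le\tau_1\le(\epsilon^2D)^{1/3}$. The ratio $\psi_D(h)/h$ decreases in $h$, and $\psi_D(h)$ increases in each coordinate of the pair $(h/D,D)$. For $h\le3D$,

$$\psi_D(h)\le C\{1+(h/\epsilon)^{3/4}\},\qquad \psi_D(D)\le CD/\tau_1(D). \tag{9}$$

Our central aim is the following reverse Cauchy–Schwarz inequality, in which the number of steps does not appear:

$$\mathcal H_t(K):\qquad W(I)\le K\,h(I)\,\psi_{\Delta_v}\{h(I)\}\quad\text{for all } I=(u,v]\text{ with }v\le t .$$

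By the monotonicity just noted, $\mathcal H_{t-1}(K)$ implies $\mathcal H_t(2K)$. We shall show that $\mathcal H_t(2K)$ in turn implies $\mathcal H_t(K)$. Two choices of parameters are treated together.

*Setting I.* Choose a large constant $C_1$, and then a large constant $K$. Put $G=1$, $\eta(D)=C_1(K^2\epsilon^2D+K\kappa)$ and $\Gamma=8C_1K$.

*Setting II*, used only for Theorem 2(ii). Here $\lambda=0$, ties are broken by mean margin, $L=n^{o(1)}$, $\tau=\epsilon/4$, and only times $t\le n^{0.95}$ are considered. For a large constant $A$, put $G=L^A$, $K=L^{7A}$ and $\eta(D)=L^A/n$. The constants $C_1$ and $\Gamma$ keep their values from Setting I.

Call $(t,h)$ *admissible* if $D=(\Delta_t^2+h^2)^{1/2}$ lies in $[\epsilon/4,2B_0]$ and $h\ge\eta(D)$. Put $\eta_t=4\eta(\Delta_t)$. If $t\ge1$ and $\Delta_t\le B_0$, then $\eta_t=o(\epsilon)$, and $(t,h)$ is admissible for $\eta_t/2\le h\le\Delta_t$. Define

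$$z_t=\Delta_t-t\kappa/\Delta_t,\qquad \bar U_t(x,h)=\Phi\{(\Delta_t^2-t\kappa-x)/D\},\qquad R_t=U_t-\bar U_t .$$

Let $(t,h)$ be admissible, and put $h_j^2=h^2+\Delta_t^2-\Delta_j^2$. Each $(j,h_j)$ is admissible, with the same $D$. If $\rho_j(h_j)\le3/D$ for $j<t$, then adding the errors in Lemma 3 gives

$$\big|U_t(x,h)-U_u\{x-\Delta_t^2+\Delta_u^2+(t-u)\kappa,\,h_u\}\big|\le C\sum_{j=u+1}^t\frac{\sigma_j}{h_{j-1}}\,\mathcal E_D(h_{j-1}). \tag{10}$$

For $u=0$ the left side is $|R_t(x,h)|$. Treat derivatives in the same way, grouping the steps for which $H\le h_j<2H$. This yields

$$\|R_t^{(l)}(\cdot,h)\|\le C\sum_H(1+W_H/H)\,H^{-l}\mathcal E_D(H)\qquad(l=1,2). \tag{11}$$

Here $H$ runs through $h,2h,4h,\ldots$ up to $D$, and $W_H$ is the value of $W$ for the longest window ending at $t$ with spread at most $2H$. Under $\mathcal H_t(2K)$ we have $W_H\le CKH\psi_D(H)$.

**Lemma 4.** *Let $1\le t\le\hat t$ and $\Delta_t\le B_0$, and assume $\mathcal H_t(2K)$. For admissible $(t,h)$:*

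*(a) $D\|R_t'(\cdot,h)\|\le C\{\eta(D)/(C_1h)\}^{1/2}+o(1)$, and $\rho_t(h)\le3/D$;*

*(b) $|a_t-\Phi(z_t)|\le C\epsilon(\Psi_t+G)$;*

*(c) $-U_t'(x,h)\ge c/D$ for $|x|\le D$;*

*(d) $h^2\|R_t''(\cdot,h)\|\le CK\psi_D(h)\mathcal E_D(h)$, and $h^2|U_t''(0,h)|\le h^2/D+CK\psi_D(h)\mathcal E_D(h)$.*

*Moreover,*

$$z_t\ge-CK\epsilon\,\psi_{\Delta_t}(\Delta_t)=-o(1),\qquad t\kappa\le CK\Delta_t^2. \tag{12}$$

*Proof.* We use induction on $t$, noting that $R_0=0$ and $\rho_0(h)=1/h$. By (9) and (11),

$$D\|R_t'(\cdot,h)\|\le CK\{\epsilon(D/h)^{1/2}+\kappa/h+\epsilon^{1/4}+(\kappa/\epsilon)^{3/4}\}.$$

This gives the first part of (a) in Setting I. The corresponding induction step for Setting II is supplied in Section A.7. Choose $C_1$ so that the bound is below $\frac12\phi(B_0+1)$. The second part of (a) then follows from (8).

Next apply (10) with $u=0$ and $h=\eta_t$. Grouping by the size of $h_{j-1}$ bounds its right side by $C\Psi_t(\epsilon+\kappa D^{-1}\log n)\le C\Psi_t\epsilon$. Removing the smoothing costs $C\eta_t/\Delta_t\le CG\epsilon$, and (b) follows. Since $a_t\ge\frac12$ and $\Psi_t\le2K\psi_{\Delta_t}(\Delta_t)$, we obtain (12). Hence $|z_t|\le B_0$, and (c) follows from (a).

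The first part of (d) follows from (11), whose bounding terms decrease geometrically when $l=2$. For the second part, use $|\bar U_t''(0,h)|\le|z_t|/D^2$, together with (12) and $\psi_{\Delta_t}(\Delta_t)\le\psi_D(h)D/h$. ∎

### A.4. Gains that a greedy step must make

Let $\mathcal P_b$ be the set of $k$ with $|s(k)-b|\le\kappa$ when $b\le\epsilon/4$, and with $|s(k)-b|\le n^{-1/2}$ when $b>\epsilon/4$. A noise variable places $s(k)$ in any given interval of length $\kappa/2$ within $[0,\epsilon/4]$ with probability at least $cn^{-1/2}p^{-1/32}$. By (1), whp $|\mathcal P_b|\ge2np^{1/8}$ for all $b\le\epsilon/4$.

For each power of two $b$, form as many disjoint groups of size $\lceil p^{\beta/2}\rceil$ as possible from $\mathcal P_b$, using only $w$. Say that the search is *stocked* at time $t$ if, for each such $b\in[\kappa,\tau]$, some group is disjoint from $S_t$. When $\tau=\epsilon/4$ there are at least $n$ groups for each $b$, so this holds for all $t\le\hat t$.

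**Lemma 5.** *Whp, whenever the hypotheses of Lemma 4 hold and the search is stocked at time $t$,*

$$a_{t+1}\ge U_t(0,b)+c\,\epsilon(b/\Delta_t)^{1/2}-C\kappa/\Delta_t$$

*for every power of two $b\in[\eta_t,\,c_1\tau_0(\Delta_t)]$. Here $c_1$ is a small constant.*

*Proof.* Write $\Delta=\Delta_t$. Parts (a) and (c) of Lemma 4 imply that $\rho_t(b)\le3/\Delta$ and $Q_t[-Cb,Cb]\ge cb/\Delta$.

Fix any margins with these two properties, and take an independent column from $\mathcal P_b$, with $s(k)=s$. Except with probability $O(p^{-2})$, both class means satisfy $|\bar g|\le3\epsilon$. The new accuracy is then at least the average of the independent indicators

$$I(M_i+sg_i-2\kappa g_i^2>3s\epsilon+\kappa).$$

By (7), this average has mean at least $U_t(0,s)-C(\kappa+b\epsilon)/\Delta$. Since $\kappa/b\le1/C_1$ is small, the variances of the indicators have sum $V\ge cnb/\Delta\ge cL$.

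We use Kolmogorov's converse exponential inequality (Ledoux & Talagrand 1991, Lemma 8.1). It states that a sum of independent $[0,1]$-valued variables, with variance $V$, exceeds its mean by $xV^{1/2}$ with probability at least $\exp(-x^2)$, provided that $C\le x\le cV^{1/2}$ for certain absolute constants. Take $x$ to be a small multiple of $L^{1/2}$. With probability at least $p^{-\beta/4}$, the new accuracy is at least

$$U_t(0,s)+c\,\epsilon(b/\Delta)^{1/2}-C(\kappa+b\epsilon)/\Delta .$$

The chance that no member of a given group achieves this is at most $\exp(-p^{\beta/4})$. Apply this to the path with that group deleted. A union bound over $t$, $b$ and groups, with the deletion principle, shows that $a_{t+1}$ is at least the last display for some $s=s(k)$ with $k\in\mathcal P_b$.

The term $Cb\epsilon/\Delta$ is absorbed if $c_1$ is small. If $b\le\epsilon/4$, then $|U_t(0,s)-U_t(0,b)|\le C\kappa/\Delta$. If $b>\epsilon/4$ we are in Setting I, and (8) and Lemma 4(d) bound this difference by $CKL^{-1/2}\mathcal E_\Delta(b)=o\{\mathcal E_\Delta(b)\}$. ∎

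For $1\le j<\hat t$, put $\Lambda_j=a_{j+1}-a_j+\kappa/\Delta_j$, so that $\Lambda_j\ge\kappa/\Delta_j$. We shall need

$$\mathcal E_{\Delta_j}(\eta_j)\le2G\Lambda_j,\qquad \eta_j/\Delta_j\le CK\Lambda_j. \tag{13}$$

In Setting II this always holds. In Setting I it holds whenever $\Lambda_j\ge\Gamma\epsilon^2$, and so whenever $\lambda\ge\Gamma\epsilon^2$ or $\Delta_j\le1/(\Gamma L)$.

The next lemma shows that a large step forces a large gain at the following step. The reason is that one variable cannot overfit at many scales simultaneously.

**Lemma 6.** *Whp, under the hypotheses of Lemma 5, if $t<\hat t$ and (13) holds for $j=t$, then*

$$G\Lambda_t\ge cK^{-1/3}\epsilon\,[\min\{\sigma_t,\tau_0(\Delta_t)\}/\Delta_t]^{1/2}.$$

*Proof.* Write $\Delta=\Delta_t$ and $a=\min\{\sigma_t,\tau_0(\Delta)\}$. Let $J$ be a large constant not depending on $K$. Let $b_1$ be the largest power of two not exceeding $K^{-2/3}a$, and put $b_l=2^{1-l}b_1$. It suffices to exclude the possibility that $\epsilon(b_J/\Delta)^{1/2}>JG\Lambda_t$.

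Suppose that this inequality holds. Then (13) gives $b_J\ge\eta_t$. Put

$$f_b(y)=I(y>0)-\Phi(y/b),\qquad F=\sum_{l=1}^Jb_l^{-1/2}f_{b_l}.$$

Lemma 5 shows that $\int f_{b_l}\,dQ_t\ge c\epsilon(b_l/\Delta)^{1/2}-C\Lambda_t$. For large $J$, therefore,

$$\int F\,dQ_t\ge cJ\epsilon\Delta^{-1/2}. \tag{14}$$

We obtain a conflicting upper bound from step $t$. Since $|f_b(y)|\le\exp\{-y^2/(2b^2)\}$,

$$\int F(y)^2\,dy\le C\sum_{l,l'}2^{-|l-l'|/2}\le CJ .$$

The supremum and the total variation of $F$ are at most $Cb_J^{-1/2}$. Also $(t-1,\sigma_t)$ is admissible, with $D=\Delta$.

Let $\tilde Q$ be the convolution of $Q_{t-1}$ with $\mathrm N(\sigma_t^2-\kappa,\sigma_t^2)$. By (7), Lemma 2 applies to $F$ with $V=CnJ/\Delta$. A second use of (7) gives

$$\int F\,d(Q_t-\tilde Q)\le C\epsilon(J/\Delta)^{1/2}+C(\epsilon^2+\kappa/\Delta)b_J^{-1/2}\le C\epsilon(J/\Delta)^{1/2}.$$

The survival function of $\tilde Q$ is $\Phi(z_t-x/\Delta)$ plus a translate of $R_{t-1}(x,\sigma_t)$. We have $z_t\le\Delta$ and $\psi_\Delta(\sigma_t)\sigma_t^{-3/2}\le3a^{-3/2}$. Hence Lemma 4(d) shows that, for $b\le b_1$,

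$$\int f_b\,d\tilde Q\le b^2/\Delta+CKb^2\epsilon\Delta^{-1/2}a^{-3/2}\le C\epsilon(b/\Delta)^{1/2}(b/b_1)^{3/2}.$$

The last step uses $b_1^3\le\epsilon^2\Delta$. Summing gives $\int F\,dQ_t\le CJ^{1/2}\epsilon\Delta^{-1/2}$, which contradicts (14) when $J$ is large. ∎

### A.5. The reverse inequality

**Proposition.** *Whp the following holds. If $t\le\hat t$, $\Delta_t\le B_0$, the search is stocked at time $t-1$, and (13) holds for $1\le j<t$, then $\mathcal H_t(K)$ holds.*

*Proof.* The case $t=1$ is trivial. By induction we may assume $\mathcal H_t(2K)$.

First take a window $(u,v]$ that is *short*, meaning that its spread $h$ is at most $\Delta_u/2$. Write $\Delta=\Delta_v$, $\psi=\psi_\Delta(h)$, $\eta=2\eta_v$ and $\mathcal E=\mathcal E_\Delta$. Replacing $\Delta$ by $\Delta_j$, for $u\le j\le v$, changes these quantities only by bounded factors.

Let $v'$ be the last $j$ in the window with $\sigma_j\ge h/(j-u)^2$. Later steps contribute at most $2h$ to $W$, and if there is no such $j$ then $W\le2h$. Put $T=v'-u$.

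*Upper bound on the gain.* Apply (10) from time $v'$ back to time $u$, with terminal scale $\eta$. Write $\bar h=h_u\le h+\eta$. Grouping steps by the spread of $[j,v']$ gives $\sum\sigma_jh_{j-1}^{-1/2}\le CK\psi h^{1/2}$. Moreover,

$$\sum\sigma_j^2/h_{j-1}^2\le1+\log(h^2/\sigma_{v'}^2)\le1+4\log T .$$

The right side of (10) is thus at most

$$CK\psi\epsilon(h/\Delta)^{1/2}+C\{T(1+\log T)\}^{1/2}\kappa/\Delta .$$

By (12), $T\kappa\le C\Delta$. Lemma 4(a) and (c) therefore show that the shift in (10) changes $U_u(0,\bar h)$ by at most $(Ch^2-cT\kappa)/\Delta$. Using (8), we obtain

$$a_{v'}+cT\kappa/\Delta\le U_u(0,\bar h)+CK\psi\epsilon(h/\Delta)^{1/2}+C(h^2+\eta)/\Delta .$$

Let $b$ be the largest power of two not exceeding $\min\{\bar h,c_1\tau_0(\Delta_u)\}$. Then $b\ge\eta_u$, and Lemma 5 gives $U_u(0,b)\le a_{u+1}+C\kappa/\Delta$.

Either $\bar h\le2b$, or $b\ge c\epsilon$. In the latter case $\mathcal E(y)\le C\epsilon(y/\Delta)^{1/2}$ for $y\ge b$. In both cases, integrating the last identity in (8) and using Lemma 4(d),

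$$U_u(0,\bar h)-U_u(0,b)\le C\bar h^2/\Delta+CK\psi_\Delta(\bar h)\mathcal E(\bar h).$$

Combining these bounds,

$$a_{v'}-a_{u+1}+cT\kappa/\Delta\le CK\psi\epsilon(h/\Delta)^{1/2}+Ch^2/\Delta+C\{K\mathcal E(\eta)+\eta/\Delta\}. \tag{15}$$

*Comparison with the forced gains.* The left side of (15) is at least $c\sum_{u<j<v'}\Lambda_j$. By (13), the last term on the right is at most $CKG\Lambda_j$ for each such $j$. So either $T\le CKG$, in which case $W\le C(KG)^{1/2}h$, or that term can be absorbed on the left. In the latter case Lemma 6 yields

$$\Sigma:=\sum_{u<j<v'}\min(\sigma_j,\tau_0)^{1/2}\le CGK^{4/3}\{\psi h^{1/2}+h^2/(\epsilon\Delta^{1/2})\}.$$

By Hölder's inequality, those steps in this sum with $\sigma_j\le\tau_0$ contribute to $W$ at most

$$\Sigma^{2/3}h^{2/3}\le CG^{2/3}K^{8/9}h\psi .$$

The other steps number at most $\Sigma\tau_0^{-1/2}\le CGK^{4/3}\psi^2$. By the Cauchy–Schwarz inequality they contribute at most $CG^{1/2}K^{2/3}h\psi$. Step $v'$ contributes at most $h$. Every short window therefore satisfies

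$$W\le CG^{2/3}K^{8/9}h\psi. \tag{16}$$

*Other windows.* If $(u,v]$ is not short, then $h\ge\Delta_v/\sqrt5$. Divide its steps according to the integer part of $\log_{5/4}\Delta_j^2$. Each part consists of one step followed by a short, possibly empty, window. The spread of a part is at most the value of $\Delta_j$ at its end, and these values sum to at most $C\Delta_v$. Also $\psi_{\Delta_j}(\Delta_j)\le C\psi_{\Delta_v}(h)$. Thus (16) holds here too, with a larger $C$.

Finally, $CG^{2/3}K^{8/9}\le K$ in Setting I if $K$ is large enough, and in Setting II if $n$ is large enough. ∎

### A.6. Proofs of the theorems

Constants may now depend on the fixed $K$ of Setting I. Under $\mathcal H_t(K)$, (9) and the inequality $\Delta_t^2\le W((0,t])\max_{j\le t}\sigma_j$ give

$$\Psi_t\le CK\Delta_t/\tau_1(\Delta_t)\le CK(\Delta_t/\epsilon)^{3/4},\qquad \tau_1(\Delta_t)\le CK\max_{j\le t}\sigma_j. \tag{17}$$

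With all vectors restricted to $S_t$, the true error is $\frac12\sum_\pm\Phi\{-w^{\rm T}(\theta\pm d)/\|w\|\}$. Since $0\le\Delta_t^2-\|w\|^2\le4/n$, (6) implies that

$$|{\rm err}_t-\Phi(-\Delta_t)|\le C\epsilon\Psi_t. \tag{18}$$

**Lemma 7.** *In Setting I, suppose that $\Delta_{\hat t}\le B_0$, that $\mathcal H_{\hat t}(K)$ holds and that $\lambda=o(\epsilon^{4/3})$. Put $\gamma_t=\max_{k\notin S_t}\sigma(k)$. Then $\gamma_{\hat t}^3<C_2\epsilon^2\Delta_{\hat t}$ for a constant $C_2$.*

*Proof.* We show by induction that, if $1\le t\le\hat t$ and $\gamma_t^3\ge C_2\epsilon^2\Delta_t$, then

$$\sigma_{t+1}\ge c_2\gamma_t,\qquad a_{t+1}-a_t\ge c\gamma_t^2/\Delta_t .$$

This gain is at least $c\epsilon^{4/3}>\lambda$, so the lemma follows.

Write $\gamma=\gamma_t$ and $\Delta=\Delta_t$. The condition on $\gamma_t$ also holds at earlier times. By Lemma 1 and induction, $\gamma\le C\Delta$ and $\sigma_j\ge c_2\gamma$ for $j\le t$. Hence $W_H\le4H^2/(c_2\gamma)$, and (11) gives

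$$y^2\|R_t''(\cdot,y)\|\le Cc_2^{-1}\mathcal E_\Delta(y)$$

for admissible $y\le2\gamma$.

Take $k\notin S_t$, and put $\sigma=\sigma(k)$, $\eta=\eta(C\Delta)$ and $H=(\sigma^2+\eta^2)^{1/2}$. Note that $\eta\le C\epsilon^2=o(\gamma)$. By (8) and Lemma 3, applied to both $Z$ and $Z'$, adding $k$ changes the accuracy by

$$U_t(\kappa-\sigma^2,H)-U_t(0,\eta)+O\{\mathcal E_\Delta(\gamma)+\eta/\Delta\}.$$

Split $U_t$ into $\bar U_t+R_t$. By Lemma 4(a), the shift in the first argument changes $R_t$ by $O(\kappa/\Delta)+o(\gamma^2/\Delta)$. The change of scale alters it by at most $Cc_2^{-1}\{\mathcal E_\Delta(\gamma)+\kappa\Delta^{-1}\log n\}$.

The contribution of $\bar U_t$ is $\Phi(z^+)-\Phi(z_t)+O(\eta/\Delta)$, where $\Delta^+=(\Delta^2+\sigma^2)^{1/2}$ and

$$z^+-z_t=(\Delta^+-\Delta)\{1+t\kappa/(\Delta\Delta^+)\}-\kappa/\Delta^+ .$$

By (12), the change in accuracy therefore lies between $(c\sigma^2-\iota\gamma^2)/\Delta$ and $(C\sigma^2+\iota\gamma^2)/\Delta$. Here $\iota=Cc_2^{-1}C_2^{-1/2}+o(1)$, and $c$ and $C$ do not depend on $c_2$ or $C_2$. Choose $c_2$ small and then $C_2$ large. Comparing $k_{t+1}$ with a variable for which $\sigma=\gamma$ completes the induction. ∎

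**Proof of Theorem 3.** Use Setting I with $B_0=2$. If $t\le\hat t$ and $\Delta_{t-1}\le\omega/\Gamma$, then $\Delta_t\le2$ and (13) holds for $j<t$. Provided that the search is stocked at time $t-1$, the Proposition and (17) give $\tau_1(\Delta_t)\le C\mu$.

For (i), take $\tau=\epsilon/4$. The last bound becomes $\Delta_t\le C\mu^4/\epsilon^3\le\omega/\Gamma$, so by induction it holds up to $\hat t$. Now use (18) and $\epsilon\Psi_t\le C\Delta_t$.

For (ii), take $\tau=\mu$. The bound becomes $\Delta_t\le C\delta\le\omega/\Gamma$. By (5), whp $\mathcal P_b$ contains at least $cp^{\beta/2}\delta^2/b^2$ groups, for each power of two $b\in(\epsilon/4,\mu]$. At most $4\Delta_t^2/b^2$ of these meet $S_t$. The search thus remains stocked, and the induction continues up to $\hat t$.

In particular $\gamma_{\hat t}\ge\mu/4$, so Lemma 7 gives $\Delta_{\hat t}\ge c\delta$. It follows that $\tau_1(\Delta_{\hat t})\ge c\mu$. The right side of (18) is then at most $C\Delta_{\hat t}\,\epsilon/\mu$. When $\mu/\epsilon$ is large enough, $\frac12-{\rm err}_{\hat t}$ therefore has exact order $\Delta_{\hat t}$, and hence exact order $\delta$. ∎

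**Proof of Theorem 1.** The proof of Theorem 3(i), with $\mu=\epsilon$, gives $\Delta_{\hat t}\le C\epsilon$ and $\Psi_{\hat t}\le C$. The bounds on $\widehat{\rm err}_{\hat t}$ follow from Lemmas 1 and 4(b). The bound on $\hat t$ follows from (12).

For the last claim, take $100n$ members of $\mathcal P_{\epsilon/4}$. For these, $V=\sum s(k)^2\ge4L$. Each margin equals $V$, plus a centred normal variable with variance at most $V$, minus $\kappa\sum_ke_{ik}^2$. The last term is $O(1)$ uniformly in $i$, whp. A union bound shows that all margins are positive whp. ∎

**Proof of Theorem 2.** Take $\tau=\epsilon/4$ and $B_0=2B+2$. Use Setting I for (i) and Setting II for (ii). If $\Delta_{t-1}\le B+1$, the Proposition applies at time $t$. By (6),

$$\Delta_t^2\le\sum_{j\le t}\sigma_j(|\theta_{k_j}|+2\epsilon)\le\Delta_t(B+2\epsilon\Psi_t).$$

By (17), $\Delta_t\le B+o(1)$, and the induction continues.

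A window consisting of noise variables has $h^2\le2\epsilon W$. By $\mathcal H_t(K)$ and (9), it therefore satisfies $h\le CK^4\epsilon$ and $W\le CK^4h$. Any window splits into at most $r_t+1$ such windows and at most $r_t$ single steps. The Cauchy–Schwarz inequality and (17) now give

$$\Psi_t\le CK^4\min\{(r_t+1)^{1/2},\epsilon^{-3/4}\}.$$

By Lemma 4(b) and (18),

$$-t\kappa/\Delta_t-C\epsilon(\Psi_t+G)\le{\rm err}_t-\widehat{\rm err}_t\le C\epsilon(\Psi_t+G).$$

In case (i), $(t-1)\lambda\le a_t-\frac12\le C\Delta_t$. Hence $t\kappa/\Delta_t\le C/L$, which proves (4).

In case (ii) we must remove the restriction $t\le n^{0.95}$. Repeat the derivation of (15) for a short window of noise variables, taking $v'=v$. The only change is that $\sum\sigma_j^2/h_{j-1}^2\le C\log n$, which adds $C\kappa\Delta^{-1}\log n$ to the right side. Since $h\le n^{o(1)}\epsilon$, the window has at most $n^{1/4+o(1)}$ steps.

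The path splits into $O(n^{2/3})$ such windows and single steps. Thus every $t\le\min(\hat t,n^{0.95})$ is at most $n^{11/12+o(1)}$, and so $\hat t\le n^{11/12+o(1)}$. By (12), $t\kappa/\Delta_t\le(CKt\kappa)^{1/2}=o(1)$. This proves (ii).

The first claim in (iii) follows from Lemma 7 and (6). For $\lambda=0$, apply that lemma to the initial segment of the path obtained with tolerance $\Gamma\epsilon^2$. Under the further hypothesis, $\Delta_{\hat t}\ge\|\theta\|-o(1)$. The second claim follows from (18), since ${\rm err}_{\hat t}$ cannot be below the Bayes error. ∎

**Proof of the Corollary.** If $\alpha<\frac23$ then $r\epsilon^{4/3}\to0$, and Theorem 2(iii) applies.

If $\frac23<\alpha<1$, take $r$ components equal to $\mu=r^{-1/2}$, so that $\delta=O(n^{1-3\alpha/2})$. For each $b$ in (5), add $\lceil p^\beta\delta^2/b^2\rceil$ components equal to $b$. Their sum of squares is $O(p^\beta\delta^2\log n)$, which converges to zero if $\beta$ is small. Theorem 3(ii) now gives ${\rm err}_{\hat t}\to\frac12$.

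By (6), thresholding at $5\epsilon$ keeps every component with $|\theta_k|>7\epsilon$ and none with $|\theta_k|\le3\epsilon$. It therefore keeps $o(\epsilon^{-2})$ components. Consequently the thresholded $w$ is within $o(1)$ of $\theta$, and the retained part of $d$ has norm $o(1)$. ∎

### A.7. Very small steps when there is no tolerance

It remains to supply the induction step for Lemma 4(a) in Setting II. The difficulty is that a long run of tiny steps, each correcting a single observation, might distort the margins near zero. We exclude this by showing that selection gives almost no upward push to an observation that is too far from the boundary to affect the current step. Put $\eta^*=K^2L^4/n$.

**Lemma 8.** *In Setting II, whp the following holds. Let $v\le\min(\hat t,n^{0.95})$ and $\Delta_v\le B_0$, and suppose that the conclusions of Lemma 4 hold up to time $v$. Let $h$ be a power of two in $[L^A/n,4\eta^*]$. If $(u,v]$ has spread at most $h$ and $\Delta_u\ge1/(2\Gamma L)$, then*

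$$W((u,v])\le h\,(nh)^{1/2}/L^2 .$$

*Proof.* Put $N=nh$ and $T=v-u$, so that $L^A\le N=n^{o(1)}$. The symbol $\lesssim$ hides powers of $L$ that do not depend on $A$.

At each time in $[u,v]$, an interval of length $h$ contains $\lesssim N$ margins. By (8) and (10),

$$T\le n(a_v-a_u)\lesssim N+(TN)^{1/2},$$

so $T\lesssim N$. Suppose that the conclusion fails. Then $T>N/L^4$ and $\sum\sigma_j^2\ge W^2/T\gtrsim h^2$. Since $T\kappa^2\lesssim h^2/N$, we also have $\sum s_j^2\gtrsim h^2$ if $A$ is large.

By (6), step $j$ moves no margin by more than $10L\sigma_j$. Call observation $i$ *active* at that step if $|M_i^{j-1}|\le30Lh$, and *near* if $|M_i^{j-1}|\le10L\sigma_j$. There are $\lesssim N$ active observations. Let $N_j$ be the number of near ones.

*Step 1: few observations are near.* We use a discrete occupation-time argument, in the spirit of Tanaka's formula. Let $\chi\ge0$ equal $|y|^{3/2}$ on $[-1,1]$, vanish outside $[-2,2]$, and be smooth away from zero. Then $\chi''(y)\ge\frac34|y|^{-1/2}-C$ for all $y\ne0$.

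Add $s_j^2+s_jg-\kappa g^2$ to a margin $M$. By Taylor's formula, the expected change in $\chi(M/h)$ is at least $-C(\sigma_j^2/h^2+\kappa/h)$. For a near observation, the event $|g|\le1$ contributes a further $cL^{-1/2}(\sigma_j/h)^{3/2}$.

By Lemma 2, the total change over active observations differs from its expected value by $\lesssim N^{1/2}\sigma_j/h$. Inactive observations contribute nothing. Sum over $j$, using $\sum_i\chi(M_i^v/h)\lesssim N$ and $T\lesssim N$, to obtain $\sum_j(\sigma_j/h)^{3/2}N_j\lesssim N$. Since $\sum_j(\sigma_j/h)^{1/2}\le T^{3/4}$, the Cauchy–Schwarz inequality gives

$$\sum_j(\sigma_j/h)(N_j^{1/2}+1)\lesssim N^{7/8}. \tag{19}$$

*Step 2: decomposition of the gain.* Put $\zeta=hN^{-1/16}$. Choose a positive multiple $H$ of $\kappa$ such that $H^2-\sum s_j^2\in[\zeta^2,4\zeta^2]$. Then $h\lesssim H\le2h$. Define

$$H_j^2=H^2-\sum_{u<l\le j}s_l^2,\qquad f_j(y)=\Phi\{(y+2L\zeta+H_j^2)/H_j\},\qquad Y_{ij}=f_j(M_i^j)-f_{j-1}(M_i^{j-1}).$$

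Note that $Ef_j(y+s_j^2+s_jg)=f_{j-1}(y)$ and $|Y_{ij}|\le CL\sigma_j/\zeta$. Also

$$\sum_if_v(M_i^v)\ge na_v-1,\qquad \sum_if_u(M_i^u)-nU_u(0,H)\lesssim N^{15/16}.$$

Some member of $\mathcal P_H$ is unselected at time $u$. Applying Lemma 2 and (7) to its accuracy gives $n\{U_u(0,H)-a_{u+1}\}\lesssim N^{1/2}$. Since $n(a_v-a_{u+1})\ge T-1$,

$$T-\sum_{i,j}Y_{ij}\lesssim N^{15/16}. \tag{20}$$

Inactive terms contribute at most $nT\Phi(-9L)=o(1)$ to this sum. For near terms the expected values in Lemma 2 are nonpositive, because $f_j$ is increasing and $-\kappa g^2\le0$. That lemma and (19) bound their total by $\lesssim(h/\zeta)N^{7/8}=N^{15/16}$.

*Step 3: active observations that are not near.* Let $\mathcal N_j$ be the set of $i$ with $|M_i^l|\le30Lh$ for some $1\le l<j$. By Lemma 4(a) and (12),

$$|\mathcal N_j|\le n^{o(1)}\sum_{1\le l<j}\Delta_l^{-1}\le n^{o(1)}(nj)^{1/2}\le n^{0.98}.$$

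Condition on the unordered values of each column within each class. Their arrangements are then independent uniform permutations, and the tie-breaking statistics are fixed.

Fix $k$ with $\sigma(k)\le h$, and compute the path, and $\mathcal N_j$, with $k$ deleted. Take $i\in\mathcal N_j$ with $|M_i^{j-1}|>10L\sigma(k)$. Condition further on all other columns, and on the entries of column $k$ in $\mathcal N_j\setminus\{i\}$.

The event $k_j=k$ says that $k$ loses at steps $1,\ldots,j-1$ and wins at step $j$. Its accuracy at step 1 is fixed by the conditioning, and so is its accuracy at step $j$. At each intermediate step its accuracy is a nondecreasing function of $\xi_{ik}$ alone. The event is therefore decreasing in $\xi_{ik}$, and conditioning on it cannot raise the mean of an increasing function of $\xi_{ik}$.

Before that last conditioning, $e_{ik}$ is uniform on the remaining values in its class. Their empirical distribution function is within $C(\epsilon+n^{-0.02})$ of $\Phi$. Since $\xi_{ik}\le s(k)^2+s(k)e_{ik}$, the conditional mean of $Y_{ij}$ on the event $k_j=k$ is at most $n^{-0.01}$.

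Now fix $u$, $h$ and $H$. At each step reveal $k_j$, then these entries of its column one at a time, and then the rest of the column. Stop before the first step at which $H_j\ge\zeta$ fails, or at which any of the above bounds on spread, number of steps, number of active observations or $|\mathcal N_j|$ fails.

By the tower property, the revealed terms $Y_{ij}-n^{-0.01}$ are supermartingale differences. There are $\lesssim N^2=n^{o(1)}$ of them, and their squared ranges sum to $\lesssim Nh^2/\zeta^2=N^{9/8}$. Azuma's inequality and a union bound over $(u,h,H)$ show that these $Y_{ij}$ total $\lesssim N^{9/16}$, whp.

Hence (20) gives $T\lesssim N^{15/16}$. For large $A$ this contradicts $T>N/L^4$. ∎

To finish, assume Lemma 4 up to time $t-1$, and multiply (11), with $l=1$, by $D$. The terms with $H\ge\eta^*$ sum to $o(1)$, by the calculation in the proof of Lemma 4. For $H<\eta^*$ we claim that

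$$W_H/H\le C(nH)^{1/2}/L^2 .$$

If $\Delta_t>1/(\Gamma L)$, this follows from Lemma 8 applied to the window without its last step. Otherwise the Proposition in Setting I, whose proof does not use the present section, gives $W_H/H\le C$.

Each term with $H<\eta^*$ is therefore $O(L^{-3/2})$, and there are $O(L)$ such terms. Thus $D\|R_t'(\cdot,h)\|=o(1)$, which completes the proof of Lemma 4 in Setting II. ∎
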